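# Tight Bounds on the Value of Offline Data for the Improving Multi-Armed Bandits Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the improving multi-armed bandits problem, each of $k$ arms pays more the more often it is pulled, with diminishing returns. Blum, Garicano, Ravichandran and Sharma introduced a family of threshold algorithms $\mathrm{PTRR}_\alpha$ for this problem and proposed learning $\alpha$ from offline instances. We determine how much this tuning can gain and how much data the gain requires. First, we give an algorithm that uses no offline data and, on every instance, earns at least a $1/H_k$ fraction of the reward of the best $\mathrm{PTRR}_\alpha$ for that instance, where $H_k$ is the harmonic number. No algorithm achieves a factor below $\ln k-O(\ln\ln k)$. Second, we show that any constant-factor improvement takes polynomially many offline instances. If the concavity exponent is at most $\beta$, then coming within a factor $r\in[2,(1-\eta)\ln k]$ of the best parameter, with probability $1-\delta$, takes

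$$\Theta\!\left(\frac{k^{\beta/(1+\beta)}}{r}\left(\frac{\ln\ln k}{\ln r}+\ln\frac1\delta\right)\right)$$

instances. For learners that must output a value of $\alpha$, the same formula holds with $\ln k$ in place of $\ln\ln k$.

## 1 Introduction

Many decisions involve dividing a budget among options that get better as we invest in them. The *improving multi-armed bandits* (IMAB) problem [HKR16, PNGK23] models this with $k$ arms whose rewards are nondecreasing, concave functions of the number of pulls. Its worst case is harsh: every algorithm loses a factor $\Omega(\sqrt k)$ against the best arm [BR25].

Recent work [BGRS26] goes beyond the worst case through data-driven algorithm design. Its algorithm $\mathrm{PTRR}_\alpha$ visits the arms in random order and abandons each one when it falls below a power curve with exponent $\alpha$. On instances with concavity exponent $\beta$, a suitable $\alpha$ achieves the optimal competitive ratio $\Theta(k^{\beta/(1+\beta)})$. The best $\alpha$ for a distribution of instances can be learned to additive error $\epsilon$ from $O(\epsilon^{-2}\log kT)$ samples, where $T$ is the horizon. Li [Li26] has since shown that the worst-case ratio is attainable for all $\beta$ at once without any samples. This leaves the value of tuning unsettled, because on a particular instance a tuned algorithm can do polynomially better than its worst-case guarantee.

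Consider a practitioner choosing among $k$ configurations of a neural network. One offline instance consists of $k$ complete learning curves, so it is expensive. The practitioner would like to know what fraction of the tuned reward is lost by collecting no such data, and how many instances reduce that loss. An additive guarantee says little here, since the tuned algorithm may itself earn only a $1/\sqrt k$ fraction of the optimum. In this work we answer both questions with matching upper and lower bounds.

### 1.1 Our Contributions

Write $\kappa=k^{\beta/(1+\beta)}$ and $H_k=\sum_{n=1}^k 1/n$.

1. We give an algorithm that needs no offline data and is within a factor $H_k$ of every $\mathrm{PTRR}_\alpha$ on every instance (Sections 3.1 and 3.2). The guarantee holds for cumulative reward and for the best single pull.

2. We construct instances on which every algorithm loses a factor $\ln k-O(\ln\ln k)$ against the best $\mathrm{PTRR}_\alpha$ (Section 3.3). The price of not tuning is therefore $(1+o(1))\ln k$. This assumes that the algorithm is told the reward scale, as PTRR is. Without the scale, the price is $\Theta(\kappa)$.

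3. We determine, up to constants, how many offline instances are needed to come within a factor $r$ of the best parameter (Section 4). None are needed at $r=H_k$, but $\Omega(\kappa/\ln k)$ are needed at $r=0.99\ln k$, and $\Theta(\kappa\ln\ln k)$ at $r=2$, for a small constant failure probability. Learners that output a parameter value, such as empirical risk minimization, need $\Theta(\kappa\ln k)$ at $r=2$. Sample complexity lower bounds were posed as an open question in [BGRS26].

**Related Work.** Competing online with the best of several bandit algorithms is known as *corralling* [ALNS17]. For improving bandits, [BGRS26, Appendix E.2] shows that corralling can lose a factor of 2 in best-arm identification and can suffer linear regret. The base algorithms there each pull one fixed arm, and no upper bound is given. We find the price of corralling the PTRR family itself, including the leading constant. Appendix A discusses other related work and the origins of the tools we use.

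## 2 Preliminaries

**Definition 2.1.** An *instance* $I$ consists of $k$ nondecreasing concave functions $f_i:\{0,\dots,T\}\to\mathbb R_{\ge0}$, not all zero. The $t$-th pull of arm $i$ yields $f_i(t)$. For $\beta\in(0,1]$, the class $\mathcal I_\beta$ consists of the instances with $f_i(t)\ge f_i(T)(t/T)^\beta$ for all $i$ and $t$.

Thus $\mathcal I_\beta$ contains the instances whose Concavity Envelope Exponent [BGRS26] is at most $\beta$, and $\mathcal I_1$ contains all instances.

Let $F_i(t)=\sum_{n=1}^t f_i(n)$ and $\mathrm{OPT}=\max_iF_i(T)$. Fix an arm $f^*$ attaining the maximum, and let $m=f^*(T)$. Since $F_i(t)\le (t/T)F_i(T)$, no sequence of $T$ pulls earns more than $\mathrm{OPT}$.

An *online algorithm* $A$ is given $k$, $T$ and $m$. It makes at most $T$ pulls, each chosen from the observed history and its random coins. We write
$$v(I,A)=\frac{\mathbb E[\text{reward of $A$ on $I$}]}{\mathrm{OPT}}\in[0,1],\qquad v(\mathcal D,A)=\mathbb E_{I\sim\mathcal D}\,v(I,A).$$

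We assume $T\ge2k$ throughout. Hidden constants, and the meaning of "large $k$", depend only on $\beta$ and on the constant $\eta$ of Theorem 4.1.

**Definition 2.2 ($\mathrm{PTRR}_\alpha$ [BGRS26]).** For $\alpha\in(0,1]$ let $c_\alpha(t)=m(t/T)^\alpha$. The *size* $s_i(\alpha)$ of arm $i$ is the first $t\in\{1,\dots,T-1\}$ with $f_i(t)<c_\alpha(t)$, or $T$ if there is none. $\mathrm{PTRR}_\alpha$ visits the arms in uniformly random order and pulls each arm $i$ for $s_i(\alpha)$ steps. It stops when it runs out of time or arms.

This is Algorithm 1 of [BGRS26] with $m=f^*(T)$ and $\tau=T$, the form used in their sample complexity analysis (their Lemma 3.8). Each size $s_i(\alpha)$ is nondecreasing in $\alpha$. We abbreviate $v(I,\mathrm{PTRR}_\alpha)$ to $v(I,\alpha)$, and similarly for distributions.

**Problem Statement.** A *learner* sees all the reward curves of $N$ independent instances from an unknown distribution $\mathcal D$ on $\mathcal I_\beta$ and outputs an online algorithm. It knows $\beta$ and may be randomized. It is *proper* if its output is always some $\mathrm{PTRR}_\alpha$. The benchmark is $v^*(\mathcal D)=\sup_\alpha v(\mathcal D,\alpha)$, as in [BGRS26, Appendix C.5].

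**Definition 2.3.** $N(r,\delta)$ is the least $N$ for which some learner, for every $\mathcal D$ on $\mathcal I_\beta$, outputs with probability at least $1-\delta$ an algorithm $A$ with
$$v(\mathcal D,A)\ge v^*(\mathcal D)/r.$$
$N_{\rm prop}(r,\delta)$ is the same quantity for proper learners.

## 3 Competing Without Offline Data

### 3.1 Algorithm

Our algorithm first restricts itself to a random set of arms, whose size is roughly uniform on a logarithmic scale. It then always pulls the arm that has so far stayed above the most demanding threshold.

> **Algorithm 1: Harmonic Sweep (HS)**
>
> 1. Draw $n\in\{1,\dots,k\}$ with probability $1/(nH_k)$. Draw a uniformly random set $Z$ of $n$ arms.
> 2. For each $i\in Z$, set the pull count $t_i\gets0$ and the *level* $\ell_i\gets0$.
> 3. Repeat $T$ times: pull an arm $i\in Z$ of smallest level and increment $t_i$. If $t_i<T$, set
> $$\ell_i\gets\max\left\{\ell_i,\ \frac{\ln(m/f_i(t_i))}{\ln(T/t_i)}\right\},$$
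> where the fraction is $+\infty$ if $f_i(t_i)=0$.

The fraction is at most $\alpha$ exactly when $f_i(t_i)\ge c_\alpha(t_i)$. Hence, whenever $t_i<T$,
$$\ell_i\le\alpha\iff t_i<s_i(\alpha).\tag{1}$$

### 3.2 Competitive Ratio Against the Best Parameter

**Theorem 3.1.** *For every instance $I$ and every $\alpha\in(0,1]$:*

1. *$v(I,\mathrm{HS})\ge v(I,\alpha)/H_k$.*
2. *For every $y>0$, the probability that HS obtains a single reward of at least $y$ is at least $1/H_k$ times the corresponding probability for $\mathrm{PTRR}_\alpha$.*

*Proof.* Write $s_i=s_i(\alpha)$. For an arm $i$ and a set $Q$ of other arms, let
$$p(i,Q)=\min\Big\{s_i,\ \Big(T-\sum_{j\in Q}s_j\Big)_+\Big\}.$$
If $Q$ is the set of arms that precede $i$ in the random order, then $\mathrm{PTRR}_\alpha$ pulls $i$ exactly $p(i,Q)$ times.

If $Z=Q\cup\{i\}$, then HS pulls $i$ at least $p(i,Q)$ times. Indeed, suppose that $i$ ends with fewer than $s_i$ pulls. By (1), its level is at most $\alpha$ throughout. Every arm then has level at most $\alpha$ whenever it is pulled. By (1) again, each $j\in Q$ receives at most $s_j$ pulls, and all the remaining pulls go to $i$.

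These two events have proportional probabilities. With $n=|Q|+1$,
$$\Pr[Z=Q\cup\{i\}]=\frac{1}{nH_k\binom kn}=\frac1{H_k}\cdot\frac{(n-1)!\,(k-n)!}{k!}=\frac1{H_k}\Pr[\text{the predecessors of $i$ are $Q$}].\tag{2}$$
Multiplying (2) by $F_i(p(i,Q))$ and summing over all pairs $(i,Q)$ proves part 1.

For part 2, let $Y$ be the set of arms $i$ that reach reward $y$ within $s_i$ pulls, and let $n_i$ be the first pull at which $i$ does so. $\mathrm{PTRR}_\alpha$ obtains such a reward exactly when the first arm $i$ of $Y$ in its order receives at least $n_i$ pulls. So we sum (2) over the pairs with $i\in Y$, $Q\cap Y=\emptyset$ and $p(i,Q)\ge n_i$. Distinct such pairs give distinct sets $Q\cup\{i\}$, and HS obtains a reward of at least $y$ on each of these sets. ∎

**Remark 3.2.** The proof uses neither monotonicity nor concavity. It applies to arbitrary nonnegative reward sequences, such as real learning curves, provided both algorithms use the same $m>0$.

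### 3.3 Lower Bounds

We next show that $H_k$ is optimal up to lower-order terms, for every strength of concavity. The construction also covers competing with only $M$ members of the family.

**Theorem 3.3 (Lower Bound).** *Fix $\beta\in(0,1]$. For all large $k$ and all $M\ge1$ there is a set $E$ of at most $M$ exponents with the following property. For every online algorithm $A$, some $I\in\mathcal I_\beta$ has*
$$\frac{\max_{\alpha\in E}v(I,\alpha)}{v(I,A)}\ \ge\ \Big(1-O\Big(\frac{\ln\ln k}{\ln k}\Big)\Big)\,M\big(1-k^{-1/M}\big).$$
*For $M\ge\ln^2k$, the right-hand side is $\ln k-O(\ln\ln k)$.*

For $M=o(\ln k)$ the bound is $(1-o(1))M$. In that range, running one of the $M$ algorithms at random is asymptotically optimal.

*Proof Sketch.* We arrange the arms in layers of geometrically increasing size. Arms of layer $j$ follow $(t/T)^{\alpha_j}$ for a while and then flatten, where $\alpha_1<\alpha_2<\cdots$. In one unknown layer $j$, a few arms keep growing. $\mathrm{PTRR}_{\alpha_j}$ discards each arm of a later layer after one pull, and the earlier layers form a geometric series. It therefore spends a fixed share of its time on layer $j$. Any single algorithm must divide its time among all the layers. Appendix B.2 has the full proof. ∎

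For worst-case ratios, it costs only a constant factor not to know $m$ [Li26]. Against the best-tuned PTRR, the cost is polynomial.

**Theorem 3.4 (Unknown Scale).** *Fix $\beta\in(0,1]$ and let $k$ be large. For every algorithm $A$ that is not given $m$, there are $I\in\mathcal I_\beta$ and $\alpha$ with $v(I,\alpha)\ge1/18$ and $v(I,A)\le5/\kappa$.*

This matches the $O(\kappa)$ guarantee of [Li26], which holds even against $\mathrm{OPT}$. The proof is in Appendix B.3.

## 4 Sample Complexity of Beating the Harmonic Number

We now ask how many offline instances it takes to improve on HS.

**Theorem 4.1.** *Fix $\beta\in(0,1]$ and $\eta\in(0,1)$. Let $k$ be large and $0<\delta\le\eta/8$.*

1. *If $r\ge H_k$, then $N(r,\delta)=0$. If $2\le r\le(1-\eta)\ln k$, then*
$$N(r,\delta)=\Theta\!\left(\frac\kappa r\left(\frac{\ln\ln k}{\ln r}+\ln\frac1\delta\right)\right).$$
2. *If $r\ge15\kappa$, then $N_{\rm prop}(r,\delta)=0$. If $2\le r\le\kappa/500$, then*
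$$N_{\rm prop}(r,\delta)=\Theta\!\left(\frac\kappa r\left(\frac{\ln k}{\ln r}+\ln\frac1\delta\right)\right).$$

So the optimal competitive ratio $\kappa$ of [BGRS26] also governs the number of instances needed for tuning. None of the bounds depends on $T$.

**The Learners.** Let $b=r/(20\kappa)$. Our proper learner finds an $\alpha$ that maximizes the empirical mean of $v(I,\alpha)$. It returns this value as $\hat\alpha$ if the mean is at least $0.9b$, and returns $\hat\alpha=\beta$ otherwise. Our improper learner outputs the algorithm that runs $\mathrm{PTRR}_{\hat\alpha}$ with probability $4/5$ and HS with probability $1/5$.

*Proof Overview.* For the upper bounds, we show that $\alpha\mapsto v(I,\alpha)$ has total variation $O(\ln k)\cdot\sup_\alpha v(I,\alpha)$. If $\mathbb E\sup_\alpha v(I,\alpha)$ is at least $5H_kv^*$, then HS alone beats every fixed parameter. Otherwise the variation bound splits $(0,1]$ into only polylogarithmically many intervals that must be told apart, which gives the factor $\ln\ln k$. A proper learner cannot use HS and may face polynomially many intervals.

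For the lower bounds, most of the probability goes to the hard instances of [BGRS26], on which every algorithm has value $O(1/\kappa)$. The instances on which tuning helps are rare enough to be hard to observe, yet they contribute most of $v^*$. Appendix C has the full proof. ∎

## 5 Conclusion

Tuning PTRR gains at most a factor $H_k$ over one fixed algorithm, and this is asymptotically tight. Recovering a constant share of that factor from data takes $k^{\beta/(1+\beta)}$ offline instances, up to the logarithmic terms in Theorem 4.1.

Our bounds leave open the second-order term in Theorem 3.3, and the sample complexity when $r$ is close to $1$ or is $(1-o(1))\ln k$. It would also be interesting to find the price of not tuning the two-parameter Hybrid family of [BGRS26].

## Appendix A: Additional Related Work

*Improving Bandits.* Decoy arms that copy a good arm and then flatten were used for lower bounds in [PNGK23, BR25], and with power curves in [BGRS26]. Comparing a run with the run on decoys alone is also from this line of work; see [Li26] for a general statement. Random subsampling and priority rules appear in the algorithms of [Li26], whose guarantees are relative to $\mathrm{OPT}$. The transfer framework is due to [SS25].

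*Restarts and Early Stopping.* Hedging over geometric scales at a logarithmic cost, with a matching lower bound, goes back to the universal restart strategy of [LSZ93]. Hyperband [LJD+18] hedges over the number of sampled configurations in a similar way. Streeter [Str19] computes stopping rules from offline curves and compares them experimentally with model-free methods. These works study the time needed to reach a target, rather than cumulative reward.

*Tools.* The weights in (2) are the Shapley weights. Up to normalization, the law of $Z$ is given by the coefficients of the potential of [HM89]. The second half of the proof of Lemma B.1 is the predictable sampling argument for exchangeable sequences [Kal88]. Appendix C uses the standard bracketing and Fano methods.

## Appendix B: Full Proofs for Competing Without Offline Data

### B.1 Basic Estimates

Concavity and $f_i(0)\ge0$ make $f_i(n)/n$ nonincreasing. Its weighted average $F_i(t)/(t(t+1)/2)$ is therefore nonincreasing too. It follows that for integers $0\le t\le s\le T$ with $s\ge1$,
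$$F_i(t)\ge(t/s)^2F_i(s),\qquad F_i(s)\ge s f_i(s)/2.\tag{3}$$

**Lemma B.1 (Random orders).** *Place $n$ items with positive sizes $s_1,\dots,s_n$ in uniformly random order. Let $S_i$ be the total size of the items before $i$. For all $i$, all real $z$ and all $x>0$,*
$$\Pr[z\le S_i<z+x]\ \le\ \Pr[S_i<x]\ \le\ \frac{3x}{\sum_j\min\{s_j,x\}}.$$

*Proof.* For the second inequality, truncate all sizes at $x$. This does not change the event $S_i<x$. Swapping $i$ and $j$ turns an order with $S_i<x$ into one with $S_j<2x$, so $\Pr[S_i<x]\le\Pr[S_j<2x]$. In any order, the items with $S_j<2x$ have total size at most $3x$. Hence $\Pr[S_i<x]\sum_js_j\le\sum_js_j\Pr[S_j<2x]\le3x$.

For the first inequality, order the other $n-1$ items and let $0=p_0<\dots<p_{n-1}$ be the partial sums of their sizes. Then $S_i$ is a uniformly chosen one of these sums. Let $\nu$ be the first index with $p_\nu\ge z$. More than $l$ partial sums lie in $[z,z+x)$ only if $\nu+l\le n-1$ and the $l$ items after position $\nu$ have total size less than $x$. Given the first $\nu$ items, those $l$ items have the same law as the last $l$ items. So this event has probability at most $\Pr[p_l<x]$. Sum over $l=0,\dots,n-1$ and divide by $n$. ∎

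For a fixed instance and parameter $\alpha$, with $s_i=s_i(\alpha)$, define
$$W=\sum_is_i,\qquad R=\sum_iF_i(s_i),\qquad U=\frac{RT}{W+T}.$$
Let $V$ be the expected reward of $\mathrm{PTRR}_\alpha$. Part 2 of the next lemma is Theorem 3.5 of [BGRS26], which is stated there for $\tau=T-k$. We include a proof for $\tau=T$.

**Lemma B.2.** *(1) $V\ge U/3$. (2) If $I\in\mathcal I_\beta$, then $v(I,\beta)\ge1/(15\kappa)$.*

*Proof.* (1) Generate the order by sorting independent uniform keys in $[0,1]$. Given that arm $i$ has key $u$, the mean of $S_i$ is at most $uW$. Arm $i$ receives $\min\{s_i,(T-S_i)_+\}\ge s_i(1-S_i/T)_+$ pulls. By (3) and Jensen's inequality,
$$V\ge R\int_0^1\Big(1-\frac{u(W+T)}T\Big)_+^2\,du=\frac U3.$$

(2) Take $\alpha=\beta$ and let $L=\sum_i(s_i-1)/T$, so that $U\ge R/(L+3/2)$. The best arm has size $T$, so $R\ge\mathrm{OPT}$. If $L\le\kappa$, this gives $U\ge\mathrm{OPT}/(2.5\kappa)$.

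Suppose $L>\kappa$. Every arm satisfies $F_i(s_i)\ge\sum_{t<s_i}c_\beta(t)\ge\frac{mT}2((s_i-1)/T)^{1+\beta}$. By convexity, $mT\ge\mathrm{OPT}$ and $(\kappa/k)^\beta=1/\kappa$,
$$R\ge\frac{\mathrm{OPT}}2L(L/k)^\beta\ge\frac{\mathrm{OPT}\cdot L}{2\kappa}.$$
So $U\ge\mathrm{OPT}/(5\kappa)$ in both cases, and part 1 finishes the proof. ∎

### B.2 Lower Bound

We state the construction in a form that Appendix C will reuse.

**Definition B.3.** Distributions $P_1,\dots,P_J$ on $\mathcal I_\beta$ are *$(a,\sigma)$-hard* for a class of online algorithms if:

- (i) for each $j$ there is $\alpha_j$ with $v(I,\alpha_j)\ge a$ for all $I$ in the support of $P_j$;
- (ii) every algorithm $A$ in the class has $\sum_jv(P_j,A)\le\sigma$.

**Lemma B.4 (Layered instances).** *Let $k$ be large, $1/\ln k\le\epsilon\le\beta/8$, and $1\le J\le(\ln k)/(2\epsilon)$. There are $J$ distributions that are $(a,\sigma)$-hard for all online algorithms, with $a\ge\epsilon/6$, $\sigma=O(1)$ and*
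$$\frac{aJ}\sigma\ge\Big(1-O\Big(\epsilon+\frac{\ln\ln k}{\ln k}\Big)\Big)\,J\big(1-k^{-1/J}\big).$$

*Proof.* **Hard family.** Set
$$y=(\ln k)^{-4},\qquad K_0=\lceil(\ln k)^{11/\beta}\rceil,\qquad\lambda=(k/K_0)^{1/J}.$$
For large $k$ we have $\ln\lambda\ge\epsilon$, and so $1-1/\lambda\ge\epsilon/2$. For $j=1,\dots,J$ define
$$\alpha_j=\beta-\epsilon+\frac{j\epsilon}J,\qquad K_j=\lfloor K_0\lambda^j\rfloor,\qquad n_j=K_j-K_{j-1},$$
$$h_j=\lfloor Ty^{1/\alpha_j}\rfloor,\qquad L_j=\frac{K_jh_j}T,\qquad g_j=\lfloor\epsilon L_j\rfloor.$$
Since $\beta/2\le\alpha_j\le1$ and $T\ge2k$, we have $\frac12(\ln k)^{-8/\beta}\le h_j/T\le y$. Therefore
$$L_j\ge\epsilon^{-2},\qquad\frac{n_j}{K_j}\ge1-\frac1\lambda-\frac1{K_0}\ge(1-\epsilon)\Big(1-\frac1\lambda\Big),\qquad(1-\epsilon)\epsilon L_j\le g_j\le n_j.\tag{4}$$

The first $K_0$ arms are identically zero. *Layer $j$* consists of the $n_j$ arms $K_{j-1}+1,\dots,K_j$. A *decoy* in layer $j$ has the curve $\min\{(t/T)^{\alpha_j},y\}$, and a *good* arm in layer $j$ has the curve $(t/T)^{\alpha_j}$. The two curves agree on the first $h_j$ pulls.

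Under $P_j$, a uniformly random set of $g_j$ arms of layer $j$ is good. All other arms in all layers are decoys. Since every exponent is at most $\beta$, these instances lie in $\mathcal I_\beta$. They have $m=1$ and $\mathrm{OPT}=G_j(T)$, where $G_j(x)=\sum_{t=1}^x(t/T)^{\alpha_j}$. For integers $0\le x\le T$,
$$0\le G_j(x)-\frac T{1+\alpha_j}\Big(\frac xT\Big)^{1+\alpha_j}\le1.\tag{5}$$

**Property (i).** Run $\mathrm{PTRR}_{\alpha_j}$ on an instance from $P_j$. Good arms are never abandoned. Zero arms and arms in layers after $j$ have size 1. The remaining decoys have size at most $h_j+1$, because $c_{\alpha_j}(h_j+1)>y$. So the arms that are not good have total size at most $K_j(h_j+1)+k\le(L_j+1)T$.

Let $S$ be the total size of the arms before the first good arm. The reward is at least $G_j((T-S)_+)$, so (5) gives
$$v(I,\alpha_j)\ge\frac{\mathbb E\,(1-S/T)_+^{1+\beta}}{1+2/T}.$$
Generate the order with uniform keys, and let $u$ be the smallest key of a good arm. Its density $g_j(1-u)^{g_j-1}$ is at least $(1-\epsilon)g_j$ for $u\le1/(L_j+1)$. Also $\mathbb E[S\mid u]\le u(L_j+1)T$. By Jensen's inequality and (4),
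$$v(I,\alpha_j)\ge\frac{(1-\epsilon)\,g_j}{(1+2/T)(L_j+1)(2+\beta)}\ge\frac{(1-4\epsilon)\,\epsilon}{2+\beta}=:a.$$

**Property (ii).** By linearity we may fix the coins of $A$. Consider the *null run*, in which $A$ is told $m=1$ and no arm is good. Say that a step *tests* an arm of layer $j$ if it is the $(h_j+1)$-st pull of that arm. Under $P_j$, the real run agrees with the null run until a good arm is first tested.

If no good arm is tested, the reward is at most $yT$. Suppose the first such test is at step $t$. At most $T-t+1$ pulls take a good arm beyond its $h_j$-th pull, and the $n$-th of these earns at most
$$\big((h_j+n)/T\big)^{\alpha_j}\le y+(n/T)^{\alpha_j}.$$
All other pulls earn at most $y$. So the reward is at most $yT+G_j(T-t+1)$. By (5) and $2/T\le y$, the reward divided by $\mathrm{OPT}$ is at most $3y+\varphi(t)$, where
$$\varphi(t)=\Big(1-\frac{t-1}T\Big)^{1+\beta-\epsilon}.$$

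Each arm of layer $j$ is good with probability $g_j/n_j$. Each test of such an arm follows $h_j$ earlier pulls of it, and $\varphi$ is decreasing. With both sums taken over steps of the null run,
$$v(P_j,A)\le3y+\frac{g_j}{n_j}\sum_{t\text{ tests layer }j}\varphi(t)\le3y+\frac{g_j}{n_jh_j}\sum_{t\text{ pulls layer }j}\varphi(t).$$
By (4),
$$\frac{g_j}{n_jh_j}\le\frac{\epsilon K_j}{n_jT}\le\frac{\epsilon}{(1-\epsilon)(1-1/\lambda)T}.$$
The null run is the same for every $j$, and $\sum_{t=1}^T\varphi(t)\le1+T/(2+\beta-\epsilon)$. Summing over $j$ and using $3yJ\le2\epsilon^2$ gives
$$\sum_jv(P_j,A)\le\frac{(1+O(\epsilon))\,a}{1-1/\lambda}=:\sigma.$$
This is $O(1)$ because $1-1/\lambda\ge\epsilon/2$.

Finally, write $\lambda=k^{\theta/J}$ with $\theta=1-\ln K_0/\ln k$. By concavity in $\theta$, we have $1-1/\lambda\ge\theta(1-k^{-1/J})$. This gives the bound on $aJ/\sigma$. ∎

*Proof of Theorem 3.3.* Apply Lemma B.4 with $\epsilon=1/\ln k$ and $J=\min\{M,\lfloor\frac12\ln^2k\rfloor\}$, and let $E=\{\alpha_1,\dots,\alpha_J\}$. By (ii), some instance in the support of some $P_j$ has $v(I,A)\le\sigma/J$. By (i), the ratio on this instance is at least $aJ/\sigma$.

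If $J=M$, this is the claimed bound. Otherwise $J(1-k^{-1/J})\ge\ln k-(\ln^2k)/(2J)\ge\ln k-2$, while $M(1-k^{-1/M})\le\ln k$, so the bound holds again. ∎

### B.3 Unknown Scale

*Proof of Theorem 3.4.* Split the arms into $\lceil\kappa\rceil$ groups of at most $2k/\kappa$ arms each. Give the groups distinct exponents $\alpha_j\in(0,\beta]$ with $T^{\beta-\alpha_j}\le2$. Let $\psi_j(t)=(t/\sqrt2)^{\alpha_j}$ and $h=\lfloor T\kappa/k\rfloor\ge2$.

One uniformly random arm is good and has the curve $\psi_j$ of its group $j$. Every other arm is a decoy, with the curve $\psi_l(\min\{t,h\})$ if it lies in group $l$. These instances are in $\mathcal I_\beta$. Every decoy pull, and each of the first $h$ pulls of the good arm, earns at most
$$(h/\sqrt2)^\beta\le2\psi_j(T)(h/T)^\beta\le2\psi_j(T)/\kappa.$$
So for large $k$ the good arm is the best one. Hence $m=\psi_j(T)$, $\mathrm{OPT}\ge mT/2$ and $c_{\alpha_j}=\psi_j$.

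Under $\mathrm{PTRR}_{\alpha_j}$, an arm of group $l$ fails at its first pull if $\alpha_l>\alpha_j$, and at its second pull if $\alpha_l<\alpha_j$. Decoys of group $j$ have size at most $h+1$. Thus $W\le T+2k+(2k/\kappa)(h+1)\le5T$ and $R\ge\mathrm{OPT}$. Lemma B.2 gives $v(I,\alpha_j)\ge1/18$.

Now fix the coins of $A$ and run it with every arm a decoy. It pulls at most $T/(h+1)\le k/\kappa$ arms more than $h$ times. Since $A$ is not given $m$, its real run is the same unless the good arm is one of these, which has probability at most $1/\kappa$. Otherwise it earns at most $2mT/\kappa$. So the average of $v(I,A)$ is at most $1/\kappa+4/\kappa$. ∎

## Appendix C: Details for Sample Complexity Analysis

### C.1 Variation of the Reward in $\alpha$

Raising $\alpha$ can lower the reward only by pushing pulls beyond the horizon. We bound this loss in terms of the growth of the total size. Unprimed symbols refer to $\alpha$, and primed symbols to $\alpha'$.

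**Lemma C.1 (Reward at one step).** *Fix $\alpha$. Visit a nonempty set $Z$ of arms in uniformly random order, pulling each arm $i$ for $s_i$ steps. The expected reward at any fixed step $t$ is at most $8R/W_Z$, where $W_Z=\sum_{i\in Z}s_i$.*

*Proof.* Let $e_i=f_i(s_i)$ be the largest reward that arm $i$ can give. If $s_i<s_j$, then $e_i<c_\alpha(s_i)\le f_j(s_i)\le e_j$.

Fix $y\ge0$. Call $i\in Z$ *high* if $e_i>y$, and *low* otherwise. By the previous inequality, no low arm has a larger size than a high arm. Let $W_1$ and $W_0$ be the total sizes of the high and low arms.

Arm $i$ is pulled at step $t$ exactly when $t-s_i\le S_i<t$. For a high arm, Lemma B.1 bounds the probability of this by $3s_i/W_0$. So the reward at step $t$ exceeds $y$ with probability at most
$$\min\{1,\,3W_1/W_0\}\le4W_1/W_Z.$$
Integrating over $y$ bounds the expected reward by $4\sum_{i\in Z}s_ie_i/W_Z$. By (3), this is at most $8R/W_Z$. ∎

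**Lemma C.2 (Slow decrease).** *If $\alpha<\alpha'$ and $x=(W'-W)/(W+T)$, then $V-V'\le324\,xV$.*

*Proof.* Use the same order for both runs. Let $X_t$ be the reward of the $\alpha$-run at step $t$, with $X_t=0$ if it has stopped. Let $D_t$ be the sum of $s'_j-s_j$ over the arms that the $\alpha$-run finishes before step $t$. The pull made at step $t$ of the $\alpha$-run is made at step $t+D_t$ of the $\alpha'$-run, unless $t+D_t>T$. Hence
$$V-V'\le\sum_{t=1}^T\mathbb E\big[X_t\,\mathbf 1\{D_t>T-t\}\big].\tag{6}$$

*Case $W\ge2T$.* Fix $t$, and reveal the order one arm at a time until the sum of $s'_j-s_j$ exceeds $T-t$. We have $D_t>T-t$ exactly when this happens and the revealed arms have total $\alpha$-size less than $t$. In that event the unrevealed arms are in uniformly random order and have total size at least $W/2$. By Lemma C.1, the conditional mean of $X_t$ is at most $16R/W$. Moreover, by Lemma B.1,
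$$\sum_{t=1}^T\Pr[D_t>T-t]\le\mathbb E D_T\le\sum_j(s'_j-s_j)\Pr[S_j<T]\le\frac{3T(W'-W)}W.$$
So (6) is at most $48RT(W'-W)/W^2\le108\,xU$, using $W+T\le3W/2$.

*Case $T/2\le W<2T$.* Since $D_t\le W'-W$, at most $W'-W$ terms of (6) are nonzero. Each is at most $8R/W$ by Lemma C.1. The sum is at most $8xU(W+T)^2/(TW)\le36\,xU$.

In both of these cases the claim follows from $U\le3V$ (Lemma B.2).

*Case $W<T/2$.* If $W'\le T$, no pull is lost. Otherwise $x>1/3$, and $V-V'\le V\le3xV$. ∎

Write $v^+(I)=\sup_\alpha v(I,\alpha)$.

**Corollary C.3.** *The function $\alpha\mapsto v(I,\alpha)$ has total variation $O(v^+(I)\ln k)$ on $(0,1]$.*

*Proof.* We have $\min\{1,324x\}\le648\ln(1+x)$ for $x\ge0$. So for $\alpha<\alpha'$, Lemma C.2 gives
$$v(I,\alpha)-v(I,\alpha')\le648\,v^+(I)\ln\frac{W'+T}{W+T}.$$
Along any increasing sequence of parameters, the logarithms telescope to at most $\ln(k+1)$. This bounds the sum of the decreases. The sum of the increases exceeds it by at most $v^+(I)$. ∎

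### C.2 Upper Bounds in Theorem 4.1

Theorem 3.1 gives $N(r,\delta)=0$ for $r\ge H_k$. Lemma B.2 gives $N_{\rm prop}(r,\delta)=0$ for $r\ge15\kappa$.

For the other ranges, fix $\mathcal D$ and recall that $b=r/(20\kappa)$. Write
$$v(\alpha)=v(\mathcal D,\alpha),\qquad\bar v=\max\{v^*,b\},\qquad\mu=\mathbb E\,v^+(I).$$

**Lemma C.4.** *Let $r\ge2$. There is $\Gamma=1+O(r\mu\ln k/\bar v)$ such that the proper learner returns $\hat\alpha$ with $v(\hat\alpha)\ge5v^*/(4r)$, except with probability at most*
$$\Gamma\,e^{-Nb\ln r/100}+e^{-Nb/800}.\tag{7}$$

*Proof.* Let $\Phi_I(\alpha)$ be the variation of $v(I,\cdot)$ on $(0,\alpha]$, and let $\Phi=\mathbb E\,\Phi_I$. Set $w=\bar v/(4r)$. The level sets of $\lfloor\Phi/w\rfloor$ partition $(0,1]$ into $\Gamma\le1+\Phi(1)/w$ intervals. By Corollary C.3, $\Gamma$ has the stated size.

On one such interval $B$, the oscillation of $v(I,\cdot)$ is at most $\sup_B\Phi_I-\inf_B\Phi_I$. By monotone convergence, the mean of this quantity is $\sup_B\Phi-\inf_B\Phi\le w$.

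Call $\alpha$ *bad* if $v(\alpha)<5\bar v/(4r)$. If $B$ contains a bad parameter, then $\sup_{\alpha\in B}v(I,\alpha)$ is a $[0,1]$-valued random variable with mean at most $1.5\bar v/r$. By the multiplicative Chernoff bound, its empirical mean reaches $0.9\bar v$ with probability at most $e^{-N\bar v\chi(r)}$, where
$$\chi(r)=0.9\ln(0.6r)-0.9+1.5/r.$$
We have $\chi(r)\ge(\ln r)/100$ for $r\ge2$, since $\chi(2)>0.014$ and $\chi'(r)\ge0.15/r$. So, except with probability given by the first term of (7), every bad parameter has empirical mean below $0.9\bar v$. Assume that this holds.

Suppose $v^*\ge b$, and fix $\alpha$ with $v(\alpha)\ge0.95v^*$. By the lower-tail Chernoff bound, its empirical mean is at least $0.9v^*=0.9\bar v$, except with probability $e^{-Nb/800}$. The learner then returns an empirical maximizer, which is not bad.

Suppose $v^*<b$, so that $\bar v=b$. A parameter with empirical mean at least $0.9b$ is not bad. Neither is $\beta$, since $v(\beta)\ge1/(15\kappa)>5b/(4r)$ by Lemma B.2. ∎

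The probability (7) is at most $\delta$ for some
$$N=O\Big(\frac\kappa r\Big(\frac{\ln\Gamma}{\ln r}+\ln\frac1\delta\Big)\Big).$$
Since $\mu\le1$ and $\bar v\ge b$, we always have $\Gamma=O(\kappa\ln k)$. This proves the upper bound for proper learners.

Now consider the improper learner, with $r\le\ln k$. If $\mu\ge5H_kv^*$, then Theorem 3.1 gives $v(\mathcal D,\mathrm{HS})\ge\mu/H_k\ge5v^*$. The mixture then has value at least $v^*$ whatever the sample. If $\mu<5H_kv^*$, then $\Gamma=O(\ln^3k)$, so $\ln\Gamma=O(\ln\ln k)$. In this case, with probability at least $1-\delta$, the mixture has value at least $\frac45v(\hat\alpha)\ge v^*/r$. ∎

### C.3 Lower Bounds in Theorem 4.1

Let $P_0$ be the following version of the hard distribution of [BGRS26]. One uniformly random arm has the curve $(t/T)^\beta$, and the others have $\min\{(t/T)^\beta,1/\kappa\}$. The two curves agree for $t\le T\kappa/k$. In a run on decoys alone, at most $k/\kappa$ arms are pulled more often than that. Arguing as in Appendix B.3, every online algorithm has
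$$v(P_0,A)\le\frac1\kappa+\frac2\kappa=\frac3\kappa.\tag{8}$$

**Lemma C.5 (From hard families to samples).** *Let $P_1,\dots,P_J$ be $(a,\sigma)$-hard for a class of algorithms, where $16\le J\le\kappa$. Let $\theta\in(0,1)$, and suppose that*
$$2\le r\le(1-\theta)\frac{aJ}\sigma,\qquad\rho:=\frac{2(\sigma+12)\,r}{\theta a}\le\kappa,\qquad\delta\le\frac\theta4.$$
*Any learner with outputs in the class that meets the guarantee of Definition 2.3 needs*
$$N=\Omega\Big(\frac\kappa r\Big(\frac{\ln J}{\ln r}+\ln\frac1\delta\Big)\Big).$$
*The constant depends only on $\theta$, a lower bound on $a$, and an upper bound on $\sigma$.*

*Proof.* Let $q=1/(4\kappa)$, so that $(\rho+J)q\le1/2$ and $\rho q=\Theta(r/\kappa)$. For $j=1,\dots,J$ define the mixtures
$$\mathcal D'_j=\rho qP_j+(1-\rho q)P_0,\qquad\mathcal D_j=\rho qP_j+q\sum_{l=1}^JP_l+\big(1-(\rho+J)q\big)P_0.$$
Under either one, $v^*\ge\rho qa$ by (i). By (ii) and (8), any $A$ in the class has value at most $\rho q\,v(P_j,A)+q(\sigma+12)$. So $A$ is within a factor $r$ of $v^*$ only if $j$ belongs to the list
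$$\mathcal L(A)=\{\,l: v(P_l,A)\ge(1-\theta/2)\,a/r\,\}.$$
By (ii),
$$|\mathcal L(A)|\le\frac{\sigma r}{(1-\theta/2)a}\le\min\Big\{\frac{2\sigma r}a,\ \Big(1-\frac\theta2\Big)J\Big\}.\tag{9}$$

*The term $\ln(1/\delta)$.* Under $\mathcal D'_j$, all $N$ samples come from the component $P_0$ with probability $(1-\rho q)^N\ge e^{-2\rho qN}$. Given this event, the law of the output does not depend on $j$. By (9), some $j$ is then missing from the list with probability at least $\theta/2$. Hence $\delta\ge(\theta/2)e^{-2\rho qN}$. Since $\delta\le\theta/4$, this gives $N=\Omega((\kappa/r)\ln(1/\delta))$.

*The term $\ln J/\ln r$.* If $2\sigma r/a>\sqrt J$, then $\ln J/\ln r=O(1)$ and the previous bound suffices. Otherwise every list has at most $\sqrt J$ elements. Let
$$\mathcal D_0=q\sum_{l=1}^JP_l+(1-Jq)P_0.$$
The divergence between two mixtures of the same components is at most the divergence between their weights. So $\mathrm{KL}(\mathcal D_j\,\|\,\mathcal D_0)\le(\rho+1)q\ln(\rho+1)$.

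Draw $j$ uniformly. The event $j\in\mathcal L(A)$ has probability at least $3/4$ when the samples come from $\mathcal D_j$, and at most $J^{-1/2}$ when they come from $\mathcal D_0$. The data-processing inequality gives
$$N(\rho+1)q\ln(\rho+1)\ge\tfrac38\ln J-\ln2\ge\tfrac18\ln J.$$
Since $\rho=\Theta(r)$, this gives $N=\Omega(\kappa\ln J/(r\ln r))$. ∎

*Proof of the lower bound on $N(r,\delta)$.* Apply Lemma B.4 with a small constant $\epsilon=\epsilon(\beta,\eta)$ and $J=\lfloor(\ln k)/(2\epsilon)\rfloor$. Then $J(1-k^{-1/J})\ge(1-O(\epsilon))\ln k$, so $aJ/\sigma\ge(1-\eta/2)\ln k$ for large $k$.

Take $\theta=\eta/2$. Every $r\le(1-\eta)\ln k$ satisfies $r\le(1-\theta)aJ/\sigma$. Both $J$ and $\rho$ are $O(\ln k)$, and hence at most $\kappa$. So Lemma C.5 applies, with $\ln J=\Theta(\ln\ln k)$. ∎

For proper learners there is a much larger hard family.

**Lemma C.6 (Narrow windows).** *For large $k$ there are $J=\lfloor\kappa\rfloor$ instances that, as point masses, are $(1/4,15)$-hard for the class $\{\mathrm{PTRR}_\alpha\}$.*

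*Proof.* Choose $\alpha_1<\dots<\alpha_{J+1}=\beta$ so close together that $\kappa^{-1/\alpha_1}\ge\frac12\kappa^{-1/\beta}=\kappa/(2k)$. Instance $I_j$ has one good arm with the curve $(t/T)^{\alpha_j}$ and $k-1$ decoys with the curve $\min\{(t/T)^{\alpha_{j+1}},1/\kappa\}$. It lies in $\mathcal I_\beta$, with $m=1$ and $\mathrm{OPT}\ge T/2$. Decoys contribute at most $2/\kappa$ to the value of any algorithm.

If $\alpha=\alpha_j$, every decoy has size 1. The good arm then receives at least $T/2$ pulls, so $v(I_j,\alpha_j)\ge1/4$ by (3).

If $\alpha<\alpha_j$, the good arm has size 1, so $v(I_j,\alpha)\le2/\kappa+2/T\le3/\kappa$.

If $\alpha\ge\alpha_{j+1}$, every decoy has size at least $T\kappa^{-1/\alpha}\ge T\kappa/(2k)$, so $W\ge T\kappa/4$. By Lemma B.1, the good arm is reached with probability at most $3T/W\le12/\kappa$. So $v(I_j,\alpha)\le14/\kappa$.

Each $\alpha$ lies in at most one window $[\alpha_j,\alpha_{j+1})$. Therefore $\sum_jv(I_j,\alpha)\le1+14J/\kappa\le15$. ∎

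*Proof of the lower bound on $N_{\rm prop}(r,\delta)$.* Apply Lemma C.5 to the family of Lemma C.6 with $\theta=1/2$. For $r\le\kappa/500$ we have $\rho=432r\le\kappa$ and $r\le J/120$. Also $\delta\le1/8$. Since $\ln J=\Theta(\ln k)$, this completes the proof of Theorem 4.1. ∎
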